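# The plug-in formula for the mutual information is exact in feed-forward networks with orthogonally invariant weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical physics predicts that the free entropy of a compositional inference model is obtained by adding the free entropies of its modules and subtracting one Gaussian term per connection. We prove this prediction in the Bayes-optimal setting with Gaussian output noise. The network is feed-forward and contains a fixed number of independent Haar rotations, each applied once. Its modules may be arbitrary Lipschitz maps, or coordinatewise maps such as the sign, and they need not form a tree. The mutual information is given by a min–max formula with two scalars per rotation. In particular, we obtain the replica formula for networks of any fixed depth with orthogonally invariant weights of arbitrary bounded spectrum, at every noise level. The proof connects a rotation one row at a time and shows that the min–max value is conserved.

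## 1 Introduction

Many estimation problems are compositions of simpler ones. A latent vector passes through a generative network, and the output is observed through linear measurements, a phase retrieval channel or a spiked matrix. Part II B of Aubin's thesis [1] studies such problems by *plugging in*: each module is solved alone with Gaussian messages on its connections, and the results are combined. The Tree-AMP package [2] automates this rule for tree-structured models.

The thesis asks when the rule is justified. Its analysis assumes Gaussian i.i.d. weights, and it closes on the problem of correlated weights. The standard model of correlation is a matrix $W=UDV^\top$ with Haar singular vectors and arbitrary singular values. Here the usual proofs break down, since they rely on independent Gaussian rows.

### Main contributions and related works

The replica predictions for orthogonally invariant matrices were made in [3, 4] for linear estimation and in [5] for generalized linear models. They were extended to multi-layer and tree networks in [6, 7, 2]. The associated fixed point equations are the state evolution of multi-layer vector approximate message passing (VAMP) [8].

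For Gaussian i.i.d. weights, the formula is proved for one layer [9, 10], two layers [7] and any depth [11]. For a single orthogonally invariant layer, it is proved when the matrix has a Gaussian factor [12, 13], when the prior is Gaussian [13], and for the linear model at high temperature [14]. The general single-layer prediction is still stated as a conjecture in [15]. We know of no proof for general spectra and priors, even for one linear layer.

Our contributions are the following.

- We prove the plug-in formula for feed-forward compositions of regular modules and independent Haar rotations (Theorem 1). This covers trees, skip connections and Lipschitz generators with fixed, for instance trained, weights.
- For modules that are Lipschitz in their inputs, we show that the formula selects the best fixed point of the state evolution (Proposition 2).
- We deduce the limiting mutual information of deep networks with orthogonally invariant weights (Corollary 3). For Lipschitz activations we also obtain their minimum mean squared error (MMSE) under generic side information (Corollary 4).

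The proof borrows three ideas. Adding one measurement at a time with a conditional central limit theorem comes from Reeves and Pfister [9]. Controlling adaptively chosen parameters through a Jacobian comes from the adaptive interpolation method [16]. Using second-order optimality to control fluctuations comes from the Hamilton–Jacobi approach [17]. The new ingredients are an interpolation over the rows of a rotation (Lemma 8) and a determinant bound at its min–max point (Lemma 9).

## 2 Technical results

### 2.1 A general model

Fix an integer $E$. Let $g\in\mathbb R^k$ be standard Gaussian, and let $O_1,\dots,O_E$ be independent Haar orthogonal matrices of sizes $n_1,\dots,n_E$. The teacher computes, for $e=1,\dots,E$,
$$
x_e=f_e(g,z_1,\dots,z_{e-1})\in\mathbb R^{n_e},\qquad z_e=O_ex_e ,
$$
and outputs
$$
Y=S+\xi,\qquad S=f_{E+1}(g,z_1,\dots,z_E)\in\mathbb R^N .
$$
Throughout, $\xi$ and its variants denote independent standard Gaussian noises. The maps $f_e$ are deterministic and depend on a size parameter $d\to\infty$. Non-Gaussian priors and stochastic activations are generated from $g$.

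The student knows the maps and the rotations. We study
$$
\mathcal I_d=I(g;Y\mid O_1,\dots,O_E).
$$
The averaged free entropy is $\mathbb E\log p(Y\mid O)=-\mathcal I_d-\frac N2\log 2\pi e$.

### 2.2 An auxiliary inference problem

In the *decoupled model*, the $z_e$ are independent standard Gaussian vectors, independent of $g$. Given fields $h=(a_e,b_e)_{e\le E}\in\mathbb R_+^{2E}$, one observes
$$
S+\xi,\qquad \sqrt{a_e}\,x_e+\xi_e,\qquad \sqrt{b_e}\,z_e+\xi'_e\qquad(e\le E).
$$
Let $J(h)$ be the mutual information between $(g,z)$ and these observations. Let $v_e(h)$ and $v'_e(h)$ be the MMSE per coordinate of $x_e$ and $z_e$.

When removing the rotations splits the network into separate modules, $J$ is the sum of their mutual informations. Define
$$
P(h)=J(h)-\sum_{e=1}^E\frac{n_e}{2}\log(1+a_e+b_e),
$$
$$
M(s)=\max_{h\ge0:\ a_e+b_e=s_e\ \forall e}P(h),\qquad \Phi_d=\inf_{s\in\mathbb R_+^E}M(s).
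$$

### 2.3 The mutual information

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The following hypotheses refer to the decoupled model.

**(H1)** We have $k=O(d)$, $n_e=\Theta(d)$, $\mathbb E\|S\|^2=O(d)$ and $\mathbb E\|x_e\|^2/n_e\to1$. The dimension $N$ is arbitrary.

**(H2)** For every $\eta>0$ there is a constant $\Lambda_\eta$ such that, for large $d$, each $f_e$ is within $\eta\sqrt d$ of a $\Lambda_\eta$-Lipschitz map in the norm $\|\cdot\|_2$.

**(H3)** For every random $\tilde z$ with $\|\tilde z-z\|_2=o(\sqrt d)$, we have $\|f_e(g,\tilde z)-f_e(g,z)\|_2=o(\sqrt d)$.

**Theorem 1 (Plug-in formula).** *Under (H1)–(H3),*
$$
\mathcal I_d=\Phi_d+o(d).
$$

**Remark (On the hypotheses).** The normalization of $x_e$ is obtained by rescaling. Maps with Lipschitz constant $O(1)$ satisfy (H2) and (H3).

So does the coordinatewise application of a fixed function $\varphi(g,z)$ of finitely many variables, under two conditions. It must be continuous in $z$ at almost every point, and satisfy $|\varphi|\le B(g)+C|z|$ with $\mathbb EB^2<\infty$. Indeed, (H2) follows from the density of Lipschitz functions in $L^2$. For (H3), the difference at a uniformly chosen coordinate tends to zero in probability, and its square is uniformly integrable.

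**Remark (Noiseless labels).** Suppose $N=O(d)$ and the entries of $S$ lie in a fixed finite set. Fano's inequality gives $H(S\mid\sqrt\gamma S+\xi)\le N\,o_\gamma(1)$ as $\gamma\to\infty$. Hence Theorem 1 also holds when $S$ is observed without noise in both models.

### 2.4 State evolution

The stationarity conditions of $P$ are
$$
v_e(h)=v'_e(h)=\frac1{1+a_e+b_e}\qquad(e\le E).\tag{1}
$$

**Proposition 2.** *Fix $d$. Suppose the $f_e$ are square integrable and Lipschitz in $z$, uniformly in $g$. Suppose that in the decoupled model $\mathbb E\|x_e\|^2=n_e$ and no $x_e$ is almost surely constant. Then the solutions of (1) form a non-empty compact set, and $\Phi_d$ is the minimum of $P$ over this set.*

## 3 Consequences for simple models

### 3.1 Multi-layer networks

Let $X^0$ have i.i.d. entries with law $P_0$, and let
$$
X^\ell=\varphi_\ell(W_\ell X^{\ell-1},A^\ell)\in\mathbb R^{d_\ell}\quad(1\le\ell\le L),\qquad Y=X^L+\sqrt\Delta\,\xi ,
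$$
with $\Delta>0$ and $d_\ell/d\to\nu_\ell\in(0,\infty)$. We assume the following.

- The law $P_0$ has a finite second moment. The $A^\ell$ have i.i.d. entries, and the $\varphi_\ell$ act coordinatewise as in the remark above.
- We have $W_\ell=U_\ell D_\ell V_\ell^\top$, with all $U_\ell,V_\ell$ independent and Haar, and $D_\ell$ deterministic with bounded norm.
- The spectral law of $W_\ell^\top W_\ell$ converges to $\mu_\ell$.

Starting from $\rho_0=\mathbb E_{P_0}X^2$, define
$$
\tau_\ell=\frac{\nu_{\ell-1}}{\nu_\ell}\rho_{\ell-1}\int\lambda\,d\mu_\ell,\qquad Z_\ell\sim\mathcal N(0,\tau_\ell),\qquad \rho_\ell=\mathbb E\varphi_\ell(Z_\ell,A)^2 ,
$$
and assume that all $\rho_\ell,\tau_\ell$ are positive. The scalar informations are
$$
i_0(a)=I(X;\sqrt aX+\xi),\qquad i_\ell(b,a)=I\big((Z_\ell,A);\sqrt bZ_\ell+\xi,\ \sqrt a\,\varphi_\ell(Z_\ell,A)+\xi'\big).
$$
With $a_{L+1}=1/\Delta$, set
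$$
\begin{aligned}
p=\nu_0i_0(a_1)+\sum_{\ell=1}^L\Big[\,&\nu_\ell\, i_\ell(\hat b_\ell,a_{\ell+1})+\frac{\nu_{\ell-1}}2\int\log\big(1+\rho_{\ell-1}(b_\ell+\lambda\hat a_\ell)\big)d\mu_\ell(\lambda)\\
&-\frac{\nu_{\ell-1}}2\log\big(1+\rho_{\ell-1}(a_\ell+b_\ell)\big)-\frac{\nu_\ell}2\log\big(1+\tau_\ell(\hat a_\ell+\hat b_\ell)\big)\Big].
\end{aligned}
$$

**Corollary 3 (Replica formula).** *Under these assumptions, with all variables non-negative,*
$$
\lim_{d\to\infty}\frac1dI(X^L;Y\mid W)=\inf_{s,\hat s}\ \max_{a+b=s,\ \hat a+\hat b=\hat s}p .
$$

Now fix $\ell<L$ and let the student also observe $\sqrt\gamma X^\ell+\xi'$. In the potential, this adds $\gamma$ to the argument $a_{\ell+1}$ of $i_\ell$.

**Corollary 4 (Optimal error).** *Suppose also that the activations are Lipschitz in their first argument, uniformly in $A$, and that $P_0$ and the laws of the $\varphi_{\ell'}(Z_{\ell'},A)$ are not point masses. Then the limiting mutual information is the minimum of $p$ over its stationary points. For all but countably many $\gamma>0$, the MMSE per coordinate of $X^\ell$ converges to*
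$$
\frac{\rho_\ell}{1+\rho_\ell(a_{\ell+1}+b_{\ell+1})},\tag{2}
$$
*evaluated at any minimizing stationary point. If $\gamma=0$ and this point is unique, the lower limit of the MMSE is at least (2).*

In the last case, any algorithm whose error tends to (2) is asymptotically Bayes-optimal. This applies to multi-layer VAMP whenever its state evolution [8] holds and converges to that point.

### 3.2 Linear estimation with a trained prior

Let $Y=Wx+\sqrt\Delta\,\xi$, where $x\in\mathbb R^d$, $\mathbb E\|x\|^2=d$, and $W$ is as above with limiting spectrum $\mu$. The signal may have i.i.d. entries. It may also be $x=G(g)$ for any generator with Lipschitz constant $O(1)$ and latent dimension $O(d)$. Theorem 1 gives
$$
\frac{I(x;Y\mid W)}d=\inf_{s\ge0}\max_{a+b=s}\Big\{\frac{I(x;\sqrt a\,x+\xi)}d+\frac12\int\log\frac{1+b+\lambda/\Delta}{1+a+b}\,d\mu(\lambda)\Big\}+o(1).
$$
For an i.i.d. prior this is the prediction of [3, 4]. A trained generator enters only through its Gaussian denoising curve.

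### 3.3 Trees, spiked matrices and skip connections

Trees of modules are covered by ordering their rotations topologically. Since $N$ is arbitrary, $S$ may contain a rank-one signal $z_ez_e^\top/\sqrt{n_e}$ or $z_ez_{e'}^\top/\sqrt d$, with each vector projected onto a ball of radius $C\sqrt d$.

Loops are also allowed. As a check, take $x_1=g\in\mathbb R^d$ and $S=\sqrt\lambda\,(g+z_1)$. The inner maximum is at $a=b$, so
$$
\frac{\Phi_d}d=\frac12\inf_{s\ge0}\log\frac{(1+s/2)(1+s/2+2\lambda)}{1+s}=\frac12\log\frac{1+2\lambda+\sqrt{1+4\lambda}}2 .
$$
This equals $\frac1{4\pi}\int_0^{2\pi}\log(1+\lambda|1+e^{i\theta}|^2)\,d\theta$, the value given by the eigenvalues of a Haar matrix.

## 4 Proof of Theorem 1

### 4.1 Preliminaries

We use four standard facts. Each holds conditionally on other data. The posterior covariance is denoted by $C$ when it carries block indices or appears inside a trace, determinant or norm. Otherwise $C$ is a constant independent of $d$.

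**(F1)** If blocks $X_p$ are observed as $\sqrt{h_p}X_p+\xi_p$, the mutual information is concave and continuously differentiable in $h\ge0$, with $\partial_pI=\frac12\mathbb E\operatorname{tr}C_{pp}$. If all moments are finite, it is twice continuously differentiable for $h>0$, with $\partial_p\partial_qI=-\frac12\mathbb E\|C_{pq}\|_F^2$ [18, 19].

**(F2)** We have $I(X;\sqrt rX+\xi)\le\frac12\log\det(1+r\operatorname{Cov}X)\le\frac r2\operatorname{tr}\operatorname{Cov}X$. If $X\in\mathbb R^m$ and $\mathbb E\|X\|^2=m$, the MMSE per coordinate is at most $1/(1+r)$.

**(F3)** We have $|I(S;S+\xi)-I(S';S'+\xi)|\le\max(\|S\|_2,\|S'\|_2)\,\|S-S'\|_2$. This follows by integrating the gradient formula of [18] along the segment from $S$ to $S'$.

**(F4)** Suppose a standard Gaussian vector $z$ is observed as $\sqrt b\,z+\xi$ and $F(z)+\xi'$, with $F$ $\Lambda$-Lipschitz. Then its MMSE per coordinate is at least $1/(1+b+\Lambda^2)$. This is the van Trees inequality [20].

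We also use the Poincaré inequality. Its constant is $1$ for the Gaussian measure and $O(1/n)$ for $SO(n)$ with the Frobenius metric [21].

**Lemma 5 (First-order conditions).** *Let $H$ be concave and continuously differentiable on $\mathbb R_+^{2E}$. Let $(s,h)$ attain*
$$
\min_{s\in[0,R]^E}\max_{a+b=s}\Big[H(h)-\sum_e\frac{n_e}2\log(1+s_e)\Big],
$$
*and put $w_e=\frac2{n_e}\max(\partial_{a_e}H,\partial_{b_e}H)$ at $h$. The derivative in each positive coordinate attains this maximum. Moreover, $w_e\ge1/(1+s_e)$ if $s_e<R$, and $w_e\le1/(1+s_e)$ if $s_e>0$.*

*Proof.* The first claim is the optimality of $h$ at fixed $s$. With concavity, it gives $H(\tilde h)\le H(h)+\sum_e\frac{n_e}2w_e(\tilde s_e-s_e)$ for every $\tilde h$ with sums $\tilde s$. Hence $s$ also minimizes $\sum_en_e[w_e\tilde s_e-\log(1+\tilde s_e)]$ over the box. ∎

### 4.2 Reduction to smooth networks

**Lemma 6 (Bounded fields suffice).** *For every $\theta>0$ there are $R_1,\dots,R_E$ and $\eta_0>0$ such that, for large $d$ and all $s$,*
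$$
M(s)\ge M\big((\min(s_e,R_e))_e\big)-\theta d .
$$
*The same holds for every network whose maps are within $\eta_0\sqrt d$ of the $f_e$ in $\|\cdot\|_2$.*

*Proof.* We truncate $s_E,s_{E-1},\dots,s_1$ in turn. Suppose $s_{e'}\le R_{e'}$ for $e'>e$, and $s_e>R_e$. Take a maximizer for the vector in which $s_e$ is replaced by $R_e$, and add $s_e-R_e$ to $b_e$.

By concavity, $J$ increases at least as much as when $b_e$ goes from $R_e$ to $s_e$. Let $Y_e$ be the observation of $z_e$ at field $R_e$, and let $D$ denote all the other observations. By the chain rule, the latter increase is at least
$$
\frac{n_e}2\log\frac{1+s_e}{1+R_e}-I(z_e;D\mid Y_e).
$$
Let $\tilde z$ be $z$ with $z_e$ resampled given $Y_e$. It is standard Gaussian, and $\|z-\tilde z\|_2^2=2n_e/(1+R_e)$. Conditioning on the remaining latent variables and using (F2),
$$
I(z_e;D\mid Y_e)\le\frac12\Big(1+\sum_{e<e'\le E}R_{e'}\Big)\max_{e<e'\le E+1}\|f_{e'}(g,z)-f_{e'}(g,\tilde z)\|_2^2 .
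$$
By (H2), each norm is at most $2(\eta+\eta_0)\sqrt d+\Lambda_\eta\sqrt{2n_e/(1+R_e)}$, also for the perturbed maps. Choose $\eta$, then $R_e$, and require $\eta_0\le\eta$, so that the loss is at most $\theta d/E$. ∎

Call a network *smooth* if it satisfies (H1) and the following, for constants $\Lambda$ and $\sigma\in(0,1)$.

- Its maps are smooth and $\Lambda$-Lipschitz.
- We have $x_e=x_e^0+\sigma\tilde g_e$, where $\tilde g_e$ is a standard Gaussian latent vector used nowhere else.
- We have $\mathbb E\|x_e\|^2=n_e$ in the decoupled model.

**It suffices to prove Theorem 1 for smooth networks.** Given a small $\eta$, mollify the Lipschitz maps of (H2). For $e\le E$, add $\eta\tilde g_e$ and rescale the first term by a factor $1+O(\eta)$. This gives a smooth network whose maps $f'_e$ are within $C\eta\sqrt d$ of the $f_e$. By Lemma 6 and (F3) on bounded fields, $\limsup_d|\Phi_d-\Phi'_d|/d\to0$ as $\eta\to0$.

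To compare the mutual informations, we first show that in either network $z$ is within $o(\sqrt d)$ of a standard Gaussian vector independent of the latent variables. Write $z_e=\|x_e\|\theta_e$, where $\theta_e$ is uniform on the sphere and independent of the past. Put $\bar z_e=\chi_e\theta_e$, with independent chi variables $\chi_e$ having $n_e$ degrees of freedom. By induction on $e$ and (H3), $x_e$ is within $o(\sqrt d)$ of $f_e(g,\bar z)$. The norm of the latter is $\sqrt{n_e}+o(\sqrt d)$ in $L^2$, by (H1), (H2) and the Poincaré inequality. Thus $\|z_e-\bar z_e\|_2=o(\sqrt d)$.

Now run both networks with the same $g$ and the same rotations. By this approximation, (H2) and (H3), for every $\eta_1>0$,
$$
\|f_e(g,z)-f'_e(g,\tilde g,z')\|_2\le\Lambda_{\eta_1}\|z_{<e}-z'_{<e}\|_2+(2\eta_1+C\eta+o(1))\sqrt d .
$$
Since $\|z_e-z'_e\|=\|x_e-x'_e\|$, induction gives $\limsup_d\|S-S'\|_2/\sqrt d\to0$ as $\eta\to0$. Fact (F3) completes the reduction.

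In a smooth network, randomly flipping the sign of the first coordinate of each $z_e$ changes $S$ by $O(1)$ in $L^2$. We may therefore draw the rotations from $SO(n_e)$.

### 4.3 The interpolation

Consider a smooth network and its first rotation. Write $n=n_1$ and $x=x_1=x^0(g)+\sigma\tilde g$, where $g$ now collects all latent variables except $\tilde g$. Keeping the later rotations in place, write $S=F(g,z_1)$. Enlarging $\Lambda$, we may assume that $F$ is $\Lambda$-Lipschitz.

Let $U,V$ be independent and Haar on $SO(n)$, let $\zeta\in\mathbb R^n$ be standard Gaussian, and put $X=Ux$. For $0\le j\le n$, set $m=n-j$ and
$$
z^{(j)}=V^\top(X_1,\dots,X_j,\zeta_{j+1},\dots,\zeta_n).
$$
In *model $j$* with fields $h=(a,b)$, the matrices $\Omega=(U,V,O_2,\dots,O_E)$ are known, and one observes
$$
F(g,z^{(j)})+\xi,\qquad \sqrt a\,X_i+\xi_i,\qquad\sqrt b\,\zeta_i+\xi'_i\qquad(i>j).
$$
Let $I_j(h)$ be the mutual information between these observations and $G=(g,\tilde g,\zeta)$, given $\Omega$. Then $I_n=\mathcal I_d$, while in model $0$ the first rotation is cut.

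Let $v^j_1(h)$ and $v^j_2(h)$ be the MMSE per coordinate of $X_{>j}$ and $\zeta_{>j}$. Then
$$
\frac1{\sigma^{-2}+a}\le v^j_1\le\frac1{1+a},\qquad\frac1{1+\Lambda^2+b}\le v^j_2\le\frac1{1+b}.\tag{3}
$$
The upper bounds are (F2). The first lower bound follows by revealing $g$, and the second from (F4).

**Rotation invariance.** Let $x_\perp$ and $z_\perp$ be the projections of $x$ and $z^{(j)}$ onto the spans of the last $m$ rows of $U$ and $V$. Define $x^0_\perp$ likewise. Once rotated back, the side observations are isotropic Gaussian observations of $x_\perp$ and $z_\perp$ in these subspaces.

Call *reduced data* the observations in this form, together with $O_2,\dots,O_E$ and the first $j$ rows of $U$ and $V$. The density of the observations and the posterior of $(x_\perp,z_\perp)$ depend only on the reduced data. Let $u$ and $w$ be the rows of index $j+1$ of $U$ and $V$. For $m\ge2$, given the reduced data and $(g,\tilde g,z_\perp)$, they are independent uniform unit vectors in the two subspaces.

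Let $\mathbf S(G,\Omega)$ be the noiseless part of all the observations. Their likelihood ratio against pure noise is
$$
Z=\mathbb E_{G'}\exp\big((\mathbf S+\xi)\cdot\mathbf S'-\tfrac12\|\mathbf S'\|^2\big),\qquad\mathbf S'=\mathbf S(G',\Omega).
$$

**Lemma 7 (Concentration).** *For bounded fields, the variances of $\log Z$, $\|x_\perp\|^2$, $\|x^0_\perp\|^2$ and $\|z_\perp\|^2$ are $O(d)$. This remains true with a further Gaussian observation of $x_\perp$ or $z_\perp$ at a bounded field.*

*Proof.* The map $\mathbf S$ is $C$-Lipschitz in $G$. Its norm and its Lipschitz constant in $\Omega$ are at most $C(\sqrt d+\|G\|)$. The same holds for the three projections, so the Poincaré inequality gives the claims on their norms.

Write $\langle\cdot\rangle$ for the posterior average. The gradients of $\log Z$ in $\xi$ and $G$ have norm at most $C\|\langle\mathbf S'\rangle\|$, whose mean square is $O(d)$.

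For the dependence on $\Omega$, first average over $\xi$. By Gaussian integration by parts, the derivative $\delta$ of $\mathbb E_\xi\log Z$ in a unit direction is
$$
\mathbb E_\xi\big\langle\delta\mathbf S\cdot\mathbf S'+(\mathbf S-\mathbf S'')\cdot\delta\mathbf S'\big\rangle ,
$$
where $\mathbf S''$ is a second replica. This is at most $C\,\mathbb E_\xi\langle d+\|G\|^2+\|G'\|^2\rangle$ in absolute value. That bound has mean square $O(d^2)$, because a posterior sample has the law of $G$. The Poincaré constant $O(1/d)$ concludes the proof. ∎

### 4.4 Connecting one row

Fix $R\ge4(\sigma^{-2}+\Lambda^2)$ and $\varepsilon>0$ small enough in terms of $R$. Let $r=r_d\to0$ with $r\ge d^{-1/4}$. We consider only $j\le j_*=\lfloor(1-\varepsilon)n\rfloor$ and $a+b\le R+1$. Denote by $\mathbf e_1,\mathbf e_2$ the basis of $\mathbb R^2$.

**Lemma 8.** *Uniformly for $j<j_*$, we have $I_{j+1}(h)-I_j(h)=O(1)$. Suppose moreover that $j$, $h$ and $v=(v_1,v_2)$ depend on $d$, that $a,b\ge r$, and that*
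$$
I_j(h\pm r\mathbf e_p)-I_j(h)=\pm\frac{rm}2v_p+o(rd),\qquad p=1,2.\tag{4}
$$
*Then*
$$
I_{j+1}(h)-I_j(h)=\frac12\log\big(v_1+v_2-(1+a+b)v_1v_2\big)+o(1).
$$

*Proof.* **Step 1: a change of measure.** In model $j$, put $\alpha=u\cdot x^0$ and $\beta=\zeta_{j+1}$. Let $y\in\mathbb R^2$ be the two side observations of index $j+1$. Let $T$ consist of $\Omega$ and all the other observations, and let $\pi$ be the law of $(\alpha,\beta)$ given $T$.

Let $\kappa(\alpha,\beta)$ be the ratio of the $\mathcal N(\alpha,\sigma^2)$ and $\mathcal N(0,1)$ densities at $\beta$. Put $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\kappa\,\cdot\,]$. Under the tilted law, $\beta=\alpha+\sigma\zeta'$ with a fresh Gaussian $\zeta'$.

The variable $u\cdot\tilde g$ enters model $j$ only through $y$. Hence the tilted law of $T$ is the law of the data in model $j+1$, and its density relative to model $j$ is $\pi(\kappa)$. Writing mutual informations as differences of entropies gives
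$$
I_{j+1}-I_j=(\mathbb E-\tilde{\mathbb E})\log p(T,y)+\tilde{\mathbb E}\log p(y\mid T)+\log2\pi e-\mathbb E\big[\pi(\kappa)\log\pi(\kappa)\big].\tag{5}
$$
Here $p$ denotes densities in model $j$ given $\Omega$, and $\log 2\pi e$ is the entropy of the noise in $y$.

The variable $\alpha$ is uniformly sub-Gaussian. Indeed, $u$ is uniform on the sphere and independent of $x^0$, and $\mathbb E\|x^0\|^{2l}\le C^l\,\mathbb E\chi_n^{2l}$ for all $l$. For some fixed $q>1$ we thus have
$$
\mathbb E\kappa^q\le C\,\mathbb Ee^{(q-1)\alpha^2}\le C.\tag{6}
$$
Jensen's inequality gives $|\log p(y\mid T)|\le C(1+\|y\|^2+\pi(\alpha^2+\beta^2))$, which has bounded moments of every order. Therefore $\kappa\log p(y\mid T)$ and $\pi(\kappa)\log\pi(\kappa)$ are uniformly integrable.

**Step 2: the first term of (5) is $o(1)$.** This term depends only on the law of the reduced data. Under both laws, $z_\perp$ has an independent uniform direction and squared length $\beta^2+\chi^2_{m-1}$. Only the law of $\beta$ differs.

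Write $u=\Gamma/\|\Gamma\|$, with $\Gamma$ standard Gaussian in its subspace. Couple the tilted and original values of $\beta$ as
$$
\tilde\beta=\frac{\Gamma\cdot x^0_\perp}{\|\Gamma\|}+\sigma\zeta',\qquad\beta=\sqrt{1-\sigma^2}\,\frac{\Gamma\cdot x^0_\perp}{\|x^0_\perp\|}+\sigma\zeta' ,
$$
using an arbitrary direction if $x^0_\perp=0$. The second variable is standard Gaussian and independent of the other variables that generate the reduced data.

By Lemma 7, $\|x^0_\perp\|^2/m\to1-\sigma^2$, so $\tilde\beta-\beta\to0$ in $L^4$. The two lengths of $z_\perp$, and hence the two signals $\mathbf S$, differ by $o(d^{-1/2})$ in $L^2$.

Up to a constant, $\log p$ is $\log Z$ minus half the squared norm of the observations. The mean of this squared norm changes by $o(1)$. The function $\log Z$ is convex in the observations, with gradient $\langle\mathbf S'\rangle$. This gradient has $L^2$ norm $O(\sqrt d)$ under both laws, by (6) and Hölder's inequality. So the mean of $\log Z$ also changes by $o(1)$.

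Together with Step 1, this proves the first claim.

**Step 3: the overlaps concentrate.** Assume (4). By concavity, $v_p=v^j_p(h)+o(1)$. Passing to a subsequence, let $h$ and $v$ converge. The limits of $v_1,v_2$ are positive by (3).

Let $C_{11}$ be the posterior covariance of $x_\perp$. Let $\iota$ be the information given by an extra observation $\sqrt r\,x_\perp+\xi$, conditionally on the realized data. If $Z^+$ includes this observation, then
$$
\iota=\mathbb E\big[\tfrac r2\|x_\perp\|^2-\log Z^++\log Z\ \big|\ \text{data}\big].
$$
By Lemma 7 and (4), $\iota=\frac{rm}2v_1+o(rd)$ in $L^1$. On the other hand, (F2) gives
$$
\iota\le\tfrac12\log\det(1+rC_{11})\le\tfrac r2\operatorname{tr}C_{11},
$$
and the right side has mean $\frac{rm}2v_1+o(rd)$. Both gaps therefore have mean $o(rd)$.

It follows that $\operatorname{tr}C_{11}/m\to v_1$ in $L^1$. Since $t-\log(1+t)\ge t/2-1$, it also follows that $\mathbb E\|C_{11}\|_{\rm op}=o(d)$. For two replicas $x',x''$ of $x_\perp$ with posterior mean $\hat x$,
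$$
\big\langle(x'\cdot x''-\|\hat x\|^2)^2\big\rangle\le2\|C_{11}\|_{\rm op}\langle\|x'\|^2\rangle,\qquad\|\hat x\|^2=\langle\|x'\|^2\rangle-\operatorname{tr}C_{11} .
$$
Thus $\|x'\|^2/m\to1$ and $x'\cdot x''/m\to1-v_1$ in probability. The same argument applies to $z_\perp$ with $v_2$.

By rotation invariance, the projections of any finite number of replicas on $u$ and $w$ converge to two independent Gaussian families with these covariances. The laws of finitely many replicas determine the law of a random measure. So the posterior of $(X_{j+1},\beta)$ given $(T,y)$ converges in law to a Gaussian measure with a random mean and covariance $\operatorname{diag}(v_1,v_2)$.

**Step 4: evaluation.** The random measures $\pi$ are tight, so we may assume that $(\pi,\alpha,\beta,y)$ converges in law. The posterior of Step 3 is a continuous function of $(\pi,y)$. One convolves the first coordinate with $\mathcal N(0,\sigma^2)$, multiplies by the Gaussian likelihood of $y$, and normalizes.

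Undoing these operations in the limit gives
$$
\pi=\mathcal N\big(\omega,\operatorname{diag}(c_1-\sigma^2,c_2)\big),\qquad\frac1{c_1}=\frac1{v_1}-a,\qquad\frac1{c_2}=\frac1{v_2}-b .
$$
The limiting law of $(\alpha,\beta)$ is $\mathcal N(0,\operatorname{diag}(1-\sigma^2,1))$. Characteristic functions then give $\omega\sim\mathcal N(0,\operatorname{diag}(1-c_1,1-c_2))$.

Truncating $\kappa$ with the help of (6), and using uniform integrability, we may evaluate the remaining terms of (5) in this limit. There $(\omega_1,\alpha,y_1)$ and $(\omega_2,\beta,y_2)$ are independent. Since $\kappa$ has mean one over either argument, the tilt preserves the law of each triple. Hence
$$
\tilde{\mathbb E}\log p(y\mid T)+\log2\pi e\to-\tfrac12\log(1+ac_1)-\tfrac12\log(1+bc_2).
$$
Under the tilt, $(\omega_1,\alpha,\beta,\omega_2)$ is a Gaussian Markov chain. Its endpoints have squared correlation $(1-c_1)(1-c_2)$, and the density of their law relative to the product law is $\pi(\kappa)$. Hence
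$$
\mathbb E\big[\pi(\kappa)\log\pi(\kappa)\big]\to-\tfrac12\log(c_1+c_2-c_1c_2).
$$
Finally,
$$
\frac{c_1+c_2-c_1c_2}{(1+ac_1)(1+bc_2)}=v_1v_2\Big(\frac1{c_1}+\frac1{c_2}-1\Big)=v_1+v_2-(1+a+b)v_1v_2 .\qquad∎
$$

### 4.5 The min–max value is conserved

When $v_1=v_2=1/(1+a+b)$, the increment in Lemma 8 is $-\frac12\log(1+a+b)$. It then cancels the change of $-\frac m2\log(1+a+b)$. It remains to ensure (4) at the optimal fields.

For $t\in[\varepsilon,2\varepsilon]^2$, define
$$
Q_j(h)=I_j(h)-\frac m2\Big[\log(1+a+b)+t\cdot h+\frac\varepsilon2\|h\|^2\Big],\qquad\Theta_j=\min_{0\le s\le R}\ \max_{a+b=s}Q_j(h).
$$
Let $h_j$ be an optimizer. Put $\lambda=1/(1+a+b)$, $\mathbf 1=(1,1)$ and
$$
\mathcal T_j(h)=v^j(h)-\lambda\mathbf 1-\varepsilon h ,
$$
so that $\nabla Q_j=\frac m2(\mathcal T_j-t)$. The map $\mathcal T_j$ does not depend on $t$.

**Lemma 9.** *The point $h_j$ has positive coordinates and satisfies*
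$$
\mathcal T_j(h_j)=t,\qquad|\det D\mathcal T_j(h_j)|\le1 .
$$

*Proof.* Apply Lemma 5 to $H=I_j-\frac m2(t\cdot h+\frac\varepsilon2\|h\|^2)$, and write $w_*$ for the maximum defined there.

If $s=R$, then $\min(a,b)\le R/2$, and (3) gives $\max(v^j_1,v^j_2)\ge4/(3R)$. For small $\varepsilon$ this contradicts $w_*\le\lambda$. So $s<R$ and $w_*\ge\lambda$. If a coordinate of $h_j$ vanished, the upper bounds in (3) would give $w_*\le\lambda-\varepsilon$. Hence $h_j$ is interior and $\nabla Q_j(h_j)=0$. Writing $v_p=v^j_p(h_j)$, we obtain
$$
v_1,v_2>\lambda,\qquad\lambda|v_1-v_2|\le\varepsilon.\tag{7}
$$

Let $C_{pq}$ be the blocks of the posterior covariance of $(X_{>j},\zeta_{>j})$, and put $K_{pq}=\mathbb E\|C_{pq}\|_F^2/m$. By (F1),
$$
A:=-D\mathcal T_j=K+\varepsilon\,\mathrm{Id}-\lambda^2\mathbf 1\mathbf 1^\top .
$$
We have $\varsigma_p^2:=K_{pp}-v_p^2\ge0$, so $A$ has a positive diagonal.

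If $A$ were positive definite, $h_j$ would be a strict local maximum of $Q_j$. The maximizer at fixed $s$ is unique and continuous in $s$, so this would contradict the minimality in $s$. Therefore
$$
A_{12}^2\ge A_{11}A_{22}.\tag{8}
$$

We now determine the sign of $A_{12}$. Positivity of the covariance gives $C_{12}=C_{11}^{1/2}BC_{22}^{1/2}$ with $\|B\|_{\rm op}\le1$. By von Neumann's trace inequality, $\|C_{12}\|_F^2$ is at most the sum of the products of the ordered eigenvalues of $C_{11}$ and $C_{22}$.

Averaged over the index and the data, these eigenvalues have means $v_p$ and variances $\varsigma_p^2$. The Cauchy–Schwarz inequality gives
$$
K_{12}\le v_1v_2+\varsigma_1\varsigma_2 .
$$
Put $B_p=v_p^2-\lambda^2+\varepsilon$, so that $A_{pp}=\varsigma_p^2+B_p$. By (7),
$$
B_1B_2>(v_1v_2-\lambda^2)^2-\lambda^2(v_1-v_2)^2+\varepsilon^2\ge(v_1v_2-\lambda^2)^2 .
$$
Consequently,
$$
A_{12}\le\varsigma_1\varsigma_2+v_1v_2-\lambda^2<\varsigma_1\varsigma_2+\sqrt{B_1B_2}\le\sqrt{A_{11}A_{22}} .
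$$
With (8), this forces $A_{12}<0$. Since $A_{12}\ge-\lambda^2\ge-1$, we conclude that $-1\le\det A\le0$. ∎

**Lemma 10.** *There is a constant $C_R$, independent of $\varepsilon$, and for large $d$ a choice of $t$, such that*
$$
|\mathcal I_d-\Theta_0|\le C_R\sqrt\varepsilon\,d+o(d).
$$
*For this $t$, both coordinates of $h_0$ exceed $2r$, and (4) holds for $j=0$ at $h_0$ with $v=v^0(h_0)$.*

*Proof.* Let $\mathcal B_j$ be the set of $h>0$ with $a+b\le R$ for which either $\min(a,b)\le2r$ or, for some $p$,
$$
2I_j(h)-I_j(h+r\mathbf e_p)-I_j(h-r\mathbf e_p)\ge r^{3/2}m .
$$
These second differences are non-negative. By telescoping, their integral along each coordinate line is $O(r^2m)$. So $\mathcal B_j$ has area $O(\sqrt r)$.

Call $j$ *bad* for $t$ if $t\in\mathcal T_j(\mathcal B_j\cap\{|\det D\mathcal T_j|\le1\})$. By the area formula, this set of $t$ has area $O(\sqrt r)$. By Markov's inequality, we can choose $t\in[\varepsilon,2\varepsilon]^2$ so that $0$ is not bad and only $o(d)$ indices are bad.

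If $j$ is not bad, Lemma 9 gives $h_j\notin\mathcal B_j$. By concavity, (4) then holds at $h_j$ with $v=v^j(h_j)$ and error at most $r^{3/2}m$.

Put $\Delta_j=Q_{j+1}-Q_j$, which is $O(1)$ by Lemma 8. Then $\Theta_{j+1}-\Theta_j=O(1)$ for every $j<j_*$.

Suppose now that neither $j$ nor $j+1$ is bad. Let $h'$ maximize $Q_{j+1}$ among fields with the same sum as $h_j$. Let $h''$ maximize $Q_j$ among fields with the same sum as $h_{j+1}$. Then
$$
\Delta_j(h'')\le\Theta_{j+1}-\Theta_j\le\Delta_j(h').
$$
At fixed sum, $Q_j$ and $Q_{j+1}$ are strongly concave with modulus of order $d$, and they differ by $O(1)$. Hence $h'-h_j$ and $h''-h_{j+1}$ are $O(d^{-1/2})$.

The function $I_j$ is $O(d)$-Lipschitz, $I_{j+1}-I_j=O(1)$, and $\sqrt d=o(rd)$. So $I_j$ satisfies (4) at $h'$ and at $h''$, with slopes $v^j(h_j)$ and $v^{j+1}(h_{j+1})$ respectively. At either point, Lemma 8 gives
$$
\Delta_j=\frac12\log\Big(1-\frac{(v_1-\lambda)(v_2-\lambda)}{\lambda^2}\Big)+\frac12t\cdot h+\frac\varepsilon4\|h\|^2+o(1).
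$$
By Lemma 9, this is at most $C_R\varepsilon+o(1)$ in absolute value. The error is uniform in $j$, since Lemma 8 applies to every sequence of indices. Summing over $j$,
$$
|\Theta_{j_*}-\Theta_0|\le C_R\varepsilon d+o(d).
$$

At $j=j_*$ we have $m\le\varepsilon n+1$, so $|\Theta_{j_*}-I_{j_*}(0)|\le C_R\varepsilon d$. Finally, $\|z^{(j_*)}-z^{(n)}\|_2^2=2m$, so (F3) gives $|I_{j_*}(0)-\mathcal I_d|\le C\sqrt\varepsilon\,d$. ∎

### 4.6 Induction on the number of rotations

For $E=0$ the theorem is an identity. Assume it for smooth networks with $E-1$ rotations.

Model $0$ is such a network, with $z_1$ as a latent variable and signal $(S,\sqrt a\,x_1,\sqrt b\,z_1)$. For $s'\in\mathbb R_+^{E-1}$, define
$$
\Psi_{s'}(h)=\frac n2\log(1+a+b)+\max_{h'\text{ with sums }s'}P(h,h').
$$
This function is concave in $h=(a,b)$, because $J$ is jointly concave. The induction hypothesis applies to every bounded sequence of fields. So there is $\delta_d\downarrow0$ such that
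$$
\Big|I_0(h)-\inf_{s'}\Psi_{s'}(h)\Big|\le\delta_dd\qquad(a+b\le R+1).\tag{9}
$$
We apply Lemma 10 with $r=\max(d^{-1/4},\sqrt{\delta_d})$.

*Upper bound.* Given $\theta>0$, take $R$ larger than the constant $R_1$ of Lemma 6. By Lemma 10 and (9),
$$
\mathcal I_d\le\inf_{s_1\le R,\ s'}M(s_1,s')+C_R\sqrt\varepsilon\,d+o(d)\le\Phi_d+\theta d+C_R\sqrt\varepsilon\,d+o(d).
$$

*Lower bound.* Choose $s'$ with $\Psi_{s'}(h_0)\le I_0(h_0)+2\delta_dd$. By (9), $\Psi_{s'}\ge I_0-\delta_dd$ at the four points $h_0\pm r\mathbf e_p$. By (4), every supergradient of $\Psi_{s'}$ at $h_0$ is therefore $\frac n2v^0(h_0)+o(d)$.

By (7), the two components of this vector differ by at most $C_R\varepsilon d+o(d)$. Let $s_1$ be the sum of the coordinates of $h_0$. Concavity gives
$$
M(s_1,s')\le I_0(h_0)-\frac n2\log(1+s_1)+C_R\varepsilon d+o(d)\le\Theta_0+C'_R\varepsilon d+o(d).
$$
Hence $\Phi_d\le\mathcal I_d+C''_R\sqrt\varepsilon\,d+o(d)$.

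Letting $d\to\infty$, then $\varepsilon\to0$, then $\theta\to0$ proves Theorem 1. ∎

## 5 Proofs of the remaining results

*Proof of Proposition 2.* By concavity of $J$, a solution of (1) maximizes $P$ among fields with the same sums. Its value is thus at least $\Phi_d$.

Call $h$ a *subsolution* if $\max(v_e,v'_e)\le1/(1+a_e+b_e)$ for all $e$. We claim that subsolutions are bounded. By (F4), $a_e\le\Lambda^2(1+\sum_{e'>e}a_{e'})$, which bounds $a_E,\dots,a_1$ in turn.

Suppose $b_1,\dots,b_{e-1}$ are bounded. Even if $z_e,\dots,z_E$ are revealed, the non-constant vector $x_e$ is seen only through Gaussian channels with bounded fields. So $v_e$ is bounded below, and $b_e\le1/v_e$ is bounded. This proves the claim.

Take $R$ larger than all sums $a_e+b_e$ of subsolutions. Apply Lemma 5 to $H=J-\frac\varepsilon2\sum_en_e(a_e+b_e)$. As $\varepsilon\to0$, limit points of the optimizers are subsolutions, so all $s_e<R$ for small $\varepsilon$.

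Then $\max(v_e,v'_e)\ge1/(1+s_e)+\varepsilon$. By (F2) and Lemma 5, this excludes $a_e=0$ and $b_e=0$. Therefore $v_e=v'_e=1/(1+s_e)+\varepsilon$. Any limit point solves (1) and has value $\min_{[0,R]^E}M$. Let $R\to\infty$ and use the compactness of the solution set. ∎

*Proof of Corollary 3.* Use the $2L$ rotations $V_\ell^\top$ and $U_\ell$, and divide their inputs by $\sqrt{\rho_{\ell-1}}$ and $\sqrt{\tau_\ell}$. The decoupled model splits into the prior, the linear maps $D_\ell$ and the activations.

After rescaling the fields, $P/d\to p$ uniformly on bounded sets. Lemma 6 passes to the limit, so the infima converge as well. Theorem 1 concludes the proof. ∎

*Proof of Corollary 4.* The proof of Corollary 3 also covers the side observation. The proof of Proposition 2 uses only (F1), (F2), (F4) and positivity of the MMSE, so it applies to $p$. This gives the first claim.

Let $i(\gamma)$ be the limiting mutual information, which is concave. Take a minimizing stationary point at $\gamma_0$, and let $v$ be its value of (2). Keeping its sums $s,\hat s$ fixed, joint concavity in the fields and in $\gamma$ gives
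$$
i(\gamma)\le i(\gamma_0)+\tfrac12\nu_\ell\,v\,(\gamma-\gamma_0).
$$
Thus $i'(\gamma_0)=\nu_\ell v/2$ wherever $i$ is differentiable. At such points the derivatives of the approximating concave functions converge, and (F1) gives the second claim.

The stationary points stay bounded as $\gamma\downarrow0$. By continuity, limits of minimizing ones are minimizing stationary points at $\gamma=0$. Removing the side observation can only increase the MMSE, which gives the last claim. ∎

## Conclusion

We have shown that a Haar rotation communicates with the rest of a network through two scalar Gaussian channels, as far as the leading order of the mutual information is concerned. This justifies the plug-in rule of [1, 2] for regular modules joined by independent rotations, and extends it beyond trees.

The proof uses each rotation once, on a single vector. It therefore does not cover tied weights, or committee machines with orthogonally invariant data. Without side information we obtain only a lower bound on the MMSE, and a matching upper bound would have to account for symmetries such as the global sign in phase retrieval.
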